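# Step-Size Limits of the Switching System Certificate for Q-Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean update of linear Q-learning is a contraction when the joint spectral radius (JSR) of its policy modes is below one, and this certificate passes from any step-size to all smaller ones. This paper shows that stability of the sampled algorithm has no such monotonicity. Given any two disjoint compact sets of step-sizes in $(0,1]$, we construct a Markov decision process with two actions and three features on which Q-learning converges in mean square for the first set and diverges almost surely for the second. At every step-size in $(0,1]$, the certificate holds and temporal-difference learning of every deterministic policy is mean-square stable. We also locate the first possible instability. Suppose that products of $\ell$ modes have norm at most $K(1-c\alpha)^\ell$, with $K$ at most of order $1/c$. Then the guaranteed step-size range has exact order $c^2/K^2$, and the worst-case noise floor has exact order $K\sqrt\alpha/c$.

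## 1 Introduction

Q-learning [15] is a standard method for solving discounted Markov decision processes (MDPs) from samples. On large problems the table of action values is often replaced by a linear combination of features, and the resulting algorithm, linear Q-learning, can diverge [1, 11]. Lee and Lim [9] represent its mean dynamics as a switching linear system and prove that a joint spectral radius (JSR) below one makes the mean update a contraction. They show that the certificate at one step-size implies the certificate at every smaller step-size $\alpha$, with a product bound $K(1-c\alpha)^\ell$. For the sampled algorithm, they either assume bounded iterates or restrict $\alpha$ further. When the mode differences and noise constants are of order one, their restriction has order $c^3/K^4$ and their noise floor has order $K^2\sqrt\alpha/c^{3/2}$.

In this paper, we determine how far these stochastic guarantees can be extended. Our main result is that, under the JSR certificate, convergence and almost sure divergence can be prescribed on any two disjoint compact sets of step-sizes (Theorem 1). Lowering the step-size can therefore turn convergence into divergence any number of times. Three features suffice for every pattern, and the examples survive small perturbations of the problem data. We then show that step-sizes up to order $c^2/K^2$ are always stable, with a noise floor of order $K\sqrt\alpha/c$ (Theorem 2). An eight-state MDP shows that neither order can be improved (Theorem 3).

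Both constructions use the same mechanism. Sampling creates fluctuations proportional to the current parameter, and the Bellman maximum turns them into a drift that is again proportional to the parameter. This drift competes with the contraction certified by the JSR. We show that its dependence on the step-size can be designed almost freely.

## 2 Related Work

The switching analysis of Q-learning through the JSR was developed in [8] for the tabular case and in [9] for linear features. The familiar divergence examples [1, 11] rely on unstable mean dynamics, which the JSR certificate excludes. Overestimation caused by maximizing noisy values goes back to [14]. It underlies the gap in sample complexity between tabular Q-learning and temporal-difference (TD) learning [10], and the bias of order $\sqrt\alpha$ in nonsmooth stochastic approximation [16]. Those results concern the accuracy of a stable recursion, whereas here the same effect decides stability.

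The closest result to Theorem 1 that we know is due to Lawley, Mattingly and Reed [7], following [2]. They construct randomly switched linear differential equations in dimension $2k$ that blow up almost surely at $k$ separated switching rates and converge almost surely at rates between them. Our windows are prescribed, our dimension is fixed, and our convergence holds in mean square. For linear recursions with independent samples, mean-square stability cannot alternate in this way (Proposition 1).

Step-size conditions that are quadratic in the contraction gap are known to be sufficient for general contractive stochastic approximation [5]. Theorem 2 adapts the noise-averaging argument of Bravo and Cominetti [3] and Chandak [4] to the constants of [9], and we claim no novelty for its method. The new part of Section 5 is the matching lower bound. The corrector in Section 4 is an instance of the perturbed Lyapunov function method [6].

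## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|Y\|_{L^2}:=(\mathbb E\|Y\|^2)^{1/2}$, $t^+:=\max\{t,0\}$, and $\mathbf 1:=(1,1)$. Homogeneous means positively homogeneous, of degree one unless stated otherwise. For a function $f$ of the parameter, $\Delta f$ is its change over one step, and $\mathbb E\Delta f$ is the expected change given the current parameter.

### 3.2 Linear Q-Learning and the Joint Spectral Radius

An *instance* consists of finite state and action sets, a transition kernel $P$, a discount factor $\gamma\in(0,1)$, features $\phi(s,a)\in\mathbb R^m$, and a distribution $d$ on state-action pairs. Throughout,
$$\|\phi(s,a)\|\le \tfrac12,\qquad 0<\alpha\le1 .$$
The first condition fixes the unit of $\alpha$, since scaling the features by $t$ has the same effect as scaling $\alpha$ by $t^2$. An instance is *admissible* if $d$ has full support and the features span $\mathbb R^m$, as assumed in [9]. Rewards $r(s,a,s')$ are specified separately, and $R_{\max}:=\max|r|$.

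At each time, draw $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$ independently of the past. With $V_\theta(s):=\max_a\phi(s,a)^\top\theta$ and deterministic $\theta_0$, linear Q-learning is
$$\theta_{k+1}=\theta_k+\alpha\widehat g_k(\theta_k),\qquad
\widehat g_k(\theta):=\phi(s_k,a_k)\big(r(s_k,a_k,s_k')+\gamma V_\theta(s_k')-\phi(s_k,a_k)^\top\theta\big).\tag{1}$$
Each $\widehat g_k$ is $\frac12$-Lipschitz. Let $g(\theta):=\mathbb E\widehat g_k(\theta)$. TD learning of a deterministic policy $\pi$ replaces $V_\theta(s')$ in (1) by $\phi(s',\pi(s'))^\top\theta$. The switching family is
$$\mathcal A_\alpha:=\{I+\alpha H_\pi\}_\pi,\qquad
H_\pi:=\mathbb E\big[\phi(s,a)\big(\gamma\phi(s',\pi(s'))-\phi(s,a)\big)^\top\big],\qquad \|H_\pi\|\le\tfrac12 .$$
Its JSR is $\rho(\mathcal A_\alpha):=\lim_{\ell}\max_{A_i\in\mathcal A_\alpha}\|A_\ell\cdots A_1\|^{1/\ell}$.

We recall two results of [9]. First, if $\rho(\mathcal A_\alpha)<1$, then $g$ has a unique zero $\theta^\star$, and
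$$\theta_{k+1}-\theta^\star=A_k(\theta_k-\theta^\star)+\alpha w_k,\tag{2}$$
where $A_k$ lies in the convex hull $\operatorname{co}(\mathcal A_\alpha)$ and $w_k:=\widehat g_k(\theta_k)-g(\theta_k)$ is a martingale difference [9, Theorem 1, Proposition 2]. Second, if $\rho(\mathcal A_{\bar\alpha})<1$, there are $c>0$ and $K$ such that, for every $\alpha\le\bar\alpha$,
$$\|A_\ell\cdots A_1\|\le K(1-c\alpha)^\ell\qquad\text{for all }\ell\ge0\text{ and }A_i\in\operatorname{co}(\mathcal A_\alpha)\tag{3}$$
[9, Lemmas 7 and 8]. Conversely, (3) implies $\rho(\mathcal A_\alpha)<1$. It also forces $K\ge1$ and, since $\|H_\pi\|\le\frac12$, that $c\le\frac12$.

### 3.3 Stable and Divergent Step-Sizes

Let $\Gamma_k(\theta)$ be the $k$th iterate of (1) with zero rewards and $\theta_0=\theta$. It is continuous and homogeneous in $\theta$, and
$$2^{-k}\|\theta\|\le\|\Gamma_k(\theta)\|\le2^k\|\theta\|.\tag{4}$$
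We call a step-size

- *stable* if, for some $N$, $\ \mathbb E\|\Gamma_N(\theta)\|^2<1$ for all unit vectors $\theta$;
- *divergent* if, for some $N$, $\ \mathbb E\log\|\Gamma_N(\theta)\|>0$ for all unit vectors $\theta$.

The same definitions apply to TD learning. Both expectations are finite sums and are continuous in $(\theta,\alpha,P,\gamma,\phi,d)$, even where $d$ has zero entries. Compactness therefore gives the following *openness property*: if all step-sizes in a compact set are stable, or all are divergent, then the same holds for every sufficiently close instance.

The next lemma states what these notions mean for the algorithm. It and Lemma 2 are proved in Appendix A.

**Lemma 1.**

(i) If $\alpha$ is stable, there are $C$ and $\beta<1$ such that $\|\theta_k\|_{L^2}\le C\beta^k\|\theta_0\|+CR_{\max}$ for all rewards, all $\theta_0$ and all $k$.

(ii) If $\alpha$ is divergent, there are $C,s>0$ such that, for all rewards and all $\theta_0\ne0$,
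$$\mathbb P\Big(\liminf_{k\to\infty}\tfrac1k\log\|\theta_k\|>0\Big)\ge1-\big(CR_{\max}/\|\theta_0\|\big)^s .$$

With zero rewards, the optimal Q-function is represented exactly by $\theta^\star=0$. A stable step-size then gives exponential mean-square convergence to it. A divergent step-size gives almost sure exponential growth from every other initial point.

We verify the two properties through the following criteria.

**Lemma 2.**

(i) Suppose that $W$ is continuous, homogeneous of degree two, and positive away from zero. If $\mathbb EW(\Gamma_1(\theta))<W(\theta)$ for all $\theta\neq0$, then $\alpha$ is stable.

(ii) Suppose that an open cone $\mathcal O\subset\mathbb R^m\setminus\{0\}$ is reached by the zero-reward recursion with positive probability from every $\theta\ne0$. Suppose also that, for some $\lambda,C>0$,
$$\mathbb E\log\|\Gamma_k(\theta)\|\ge\log\|\theta\|+\lambda k-C\qquad\text{for all }\theta\in\mathcal O,\ k\ge0 .$$
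Then $\alpha$ is divergent.

For comparison with the results below, we record three consequences of standard quadratic Lyapunov arguments, such as those in [13]. The hypothesis in (iii) is a one-step certificate of the type introduced in [12].

**Proposition 1.**

(i) If $\bar\alpha$ is stable for TD learning of $\pi$, then so is every smaller step-size.

(ii) If (3) holds at $\alpha$ and $\alpha<4c/K^2$, then $\alpha$ is stable for TD learning of every $\pi$.

(iii) If $\gamma^2\,\mathbb E V_\theta(s')^2<\mathbb E(\phi(s,a)^\top\theta)^2$ for all $\theta\ne0$, then every $\alpha\in(0,1]$ is stable for Q-learning.

*Proof.* In each case we take zero rewards and apply Lemma 2(i).

(i) Let $W(\theta):=\sum_{k\ge0}\mathbb E\|\Gamma_k(\theta)\|^2$, computed at $\bar\alpha$. This is a positive definite quadratic form with $\mathbb E\Delta W=-\|\theta\|^2$. At step-size $t\bar\alpha$, where $0<t\le1$, the update is $(1-t)\theta+t\Gamma_1(\theta)$. Convexity gives $\mathbb E\Delta W\le-t\|\theta\|^2$.

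(ii) Let $W(\theta):=\sum_{k\ge0}\|(I+\alpha H_\pi)^k\theta\|^2\le K^2\|\theta\|^2/(c\alpha)$. The noise is centered with second moment at most $\|\theta\|^2/4$. Hence $\mathbb E\Delta W\le(-1+\alpha K^2/(4c))\|\theta\|^2$.

(iii) With $q:=\phi(s,a)^\top\theta$ and $v:=\gamma V_\theta(s')$, we have $\Delta\|\theta\|^2\le2\alpha q(v-q)+\alpha(v-q)^2=\alpha(v^2-q^2)$. ∎

### 3.4 Update Schemes and Their Realization

An *update scheme* is a finite list of moves
$$\theta\leftarrow\theta+h\,b_i\max\{u_{i1}^\top\theta,\ u_{i2}^\top\theta\},$$
where move $i$ is drawn with probability $p_i>0$. All vectors lie in $\mathbb R^3$ and have norm at most $2$, and the $b_i$ span $\mathbb R^3$. A linear move has $u_{i1}=u_{i2}$. A *selection* of the scheme replaces each maximum by one fixed entry.

The next lemma turns a scheme into an MDP.

**Lemma 3.** Fix a scheme, $\gamma\in(0,1)$, and $0<\kappa\le\gamma^2/64$. There are instances $\mathcal I_\zeta$, $0\le\zeta<1$, with two actions, three features, and two states per move. They differ only in $d$, which is affine in $\zeta$, and they are admissible for $\zeta>0$. On $\mathcal I_0$ with zero rewards, Q-learning is the scheme with $h=\kappa\alpha$. TD learning of $\pi$ is a selection, and $I+\alpha H_\pi$ is the mean map of that selection.

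*Proof.* For move $i$, create a source state $\mathsf s_i$ and a target state $\mathsf t_i$. Under both actions, both states lead to $\mathsf t_i$. For $a\in\{1,2\}$, set
$$\phi(\mathsf s_i,a):=\sqrt\kappa\,b_i,\qquad \phi(\mathsf t_i,a):=\sqrt\kappa\,(b_i+u_{ia})/\gamma .$$
These features have norm at most $\frac12$ and span $\mathbb R^3$. Let $d(\mathsf s_i,a):=(1-\zeta)p_i/2$, and spread the remaining mass $\zeta$ uniformly over the pairs $(\mathsf t_i,a)$. The claims follow from the identity $\gamma\phi(\mathsf t_i,a')-\phi(\mathsf s_i,a)=\sqrt\kappa\,u_{ia'}$. ∎

## 4 Analysis of the Set of Stable Step-Sizes

### 4.1 Construction

Fix $\gamma$, and let $\kappa:=\gamma^2/64$ and $h:=\kappa\alpha$. Write $\theta=(x,y)$ with $x\in\mathbb R$ and $y\in\mathbb R^2$, and define
$$z:=x\mathbf 1-y,\qquad v:=(1,-1).$$
Given real weights $\varpi_1,\dots,\varpi_n$ and numbers $\tau_1,\dots,\tau_n\in(0,1)$, let
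$$F(z):=\sum_{l=1}^n\varpi_l\,(z_1+\tau_lz_2)^+ .\tag{5}$$
For a small $\delta>0$, put $\varepsilon:=\delta^2$ and consider the following moves.

| Move | Update | Probability |
|---|---|---|
| $\mathrm R_i$, $i=1,2$ | $y_i\leftarrow y_i+h(x-y_i)$ | $(1-\delta)/4$ each |
| $\mathrm T_1$ | $y\leftarrow y-hy_1v$ | $\delta/2$ |
| $\mathrm T_2$ | $y\leftarrow y+hy_2v$ | $\delta/2$ |
| $\mathrm L$ | $x\leftarrow x+h\varepsilon\delta\,(y_1-2x)$ | $(1-\delta)/4$ |
| $\mathrm M_l$, $l=1,\dots,n$ | $x\leftarrow x+h\varepsilon n\varpi_l\,(z_1+\tau_lz_2)^+$ | $(1-\delta)/(4n)$ each |

For small $\delta$ this is an update scheme, with the sign of $\varpi_l$ absorbed into the direction $b_i$.

The rare transfers $\mathrm T_i$ push $z$ from near zero to about $\pm hxv$. The relaxations $\mathrm R_i$ then multiply $z_i$ by $\lambda:=1-h$. As $z$ decays, the ratio $|z_1/z_2|$ passes through integer powers of $\lambda$, so the direction of $z$ records the step-size. The moves $\mathrm M_l$ read this direction and feed the result into $x$, against the leak $\mathrm L$.

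### 4.2 Design of the Feedback Gain

To measure the total feedback produced by one transfer, define
$$(\mathcal Rf)(z):=\tfrac12\big[f(\lambda z_1,z_2)+f(z_1,\lambda z_2)\big],\qquad
\Psi:=\frac h2\sum_{k\ge0}\mathcal R^kF,\qquad
G(\lambda):=2\big[\Psi(v)+\Psi(-v)\big].$$
The operator $\mathcal R$ multiplies Lipschitz constants for the $\ell_1$-norm by at most $1-h/2$. Thus the series converges, and $\Psi$ is homogeneous with a Lipschitz constant independent of $h$. Moreover,
$$\mathcal R\Psi-\Psi=-\tfrac h2F.\tag{6}$$

The next lemma is the key step. It shows that the gain $G$ can follow any continuous profile.

**Lemma 4.** Let $\frac12<\lambda_1<1$, and let $\mathcal X$ be the space of continuous functions on $[0,\lambda_1]$ that vanish on $[0,\frac12]$. For every $G_0\in\mathcal X$, there is a function $F$ of the form (5) such that $|G-G_0|\le\frac12$ on $[\frac12,\lambda_1]$.

*Proof.* Let $f$ be continuous and piecewise linear with compact support in $(0,1)$. Let the $\tau_l$ be its breakpoints, and let $2\varpi_l$ be the jump of its slope at $\tau_l$. Then $f(t)=\sum_l2\varpi_l(t-\tau_l)^+=\sum_l2\varpi_l(\tau_l-t)^+$, so $f(t)=\sum_l\varpi_l|t-\tau_l|$. For the corresponding $F$,
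$$F(\lambda^i,-\lambda^j)+F(-\lambda^i,\lambda^j)=\sum_l\varpi_l|\lambda^i-\tau_l\lambda^j|=\lambda^jf(\lambda^{i-j}).$$
This vanishes when $i\le j$. Expanding $\mathcal R^k$ by the binomial formula gives
$$G(\lambda)=(\mathcal Lf)(\lambda):=\sum_{k\ge1}a_k(\lambda)f(\lambda^k),\qquad
a_k(\lambda):=(1-\lambda)\sum_{j\ge0}\binom{k+2j}{j}2^{-k-2j}\lambda^j .$$
Each $a_k$ is continuous and positive on $[0,1)$.

On $\mathcal X$, only the finitely many $k$ with $\lambda_1^k>\frac12$ contribute. Hence $\mathcal L$ is a bounded operator on $\mathcal X$ for the supremum norm. Write $\mathcal L=a_1(I+\mathcal N)$, where $\mathcal N$ collects the terms with $k\ge2$. If $f(\lambda)=0$ for $\lambda\le t$, then $(\mathcal Nf)(\lambda)=0$ for $\lambda\le\sqrt t$. Iterated square roots of $\frac12$ eventually exceed $\lambda_1$, so $\mathcal N$ is nilpotent and $\mathcal L$ is invertible.

Approximate $\mathcal L^{-1}G_0$ by a piecewise linear $f\in\mathcal X$ so closely that $|\mathcal Lf-G_0|\le\frac12$. Extend $f$ linearly to the value zero at $(1+\lambda_1)/2$, and by zero beyond. The extension does not affect $\mathcal Lf$ on $[0,\lambda_1]$. ∎

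### 4.3 Drift Estimates

Fix the data in (5) and a number $h_0\in(0,\kappa]$. In this subsection, $h\in[h_0,\kappa]$. The constants $C$, the constants in $O(\cdot)$, and the required smallness of $\delta$ depend only on these fixed data. Note that $\|\theta\|$ is comparable to $|x|+\|z\|$.

A selection replaces each term $(z_1+\tau_lz_2)^+$ by $0$ or by $z_1+\tau_lz_2$. We define its $F$, $\Psi$ and $G$ by the same formulas. Then $F$ and $\Psi$ are linear, so **every selection has $G=0$**.

The next lemma describes the corrected coordinate $X:=x+\varepsilon\Psi(z)$.

**Lemma 5.** For small $\delta$, the scheme and each selection satisfy $|X-x|+|\Delta X|=O(\varepsilon\|\theta\|)$ and
$$\mathbb E\Delta X=\frac{\varepsilon\delta h}{4}\big(G(\lambda)|x|-x\big)+\varepsilon\,O\big(\delta\|z\|+\delta^2|x|\big),\tag{7}$$
$$\mathbb E\Delta\|z\|^2\le-\frac h5\|z\|^2+C\delta x^2 .\tag{8}$$

*Proof.* The first claim holds because $\Delta x=O(\varepsilon\|\theta\|)$ and $\Psi$ is Lipschitz. Since $y_1-2x=-x-z_1$,
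$$\mathbb E\Delta x=\frac{(1-\delta)h\varepsilon}{4}\big(F(z)-\delta x-\delta z_1\big).\tag{9}$$
There are three contributions to $\mathbb E\Delta\Psi(z)$.

- By (6), the moves $\mathrm R_i$ contribute $\frac{1-\delta}2(\mathcal R\Psi-\Psi)(z)=-\frac{(1-\delta)h}4F(z)$.
- The moves $\mathrm T_1$ and $\mathrm T_2$ send $z$ to $z+h(x-z_1)v$ and $z-h(x-z_2)v$. They contribute
$$\tfrac\delta2\big[\Psi(hxv)+\Psi(-hxv)\big]+O(\delta\|z\|)=\tfrac{\delta h}4G(\lambda)|x|+O(\delta\|z\|).$$
- The other moves change $z$ by $(\Delta x)\mathbf 1$ and contribute $O(\varepsilon\|\theta\|)$.

Multiply these by $\varepsilon$ and add (9). The terms containing $F(z)$ cancel, and $\varepsilon=\delta^2$ gives (7).

For (8), the moves $\mathrm R_i$ contribute $-\frac{1-\delta}4(1-\lambda^2)\|z\|^2$, where $1-\lambda^2\ge h$. All other moves together contribute $O(\delta\|\theta\|^2)$. ∎

These estimates show that the gain decides stability and has no effect on the certificate.

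**Proposition 2.** For small $\delta$ and all $h\in[h_0,\kappa]$, the following hold on the instance $\mathcal I_0$ of Lemma 3.

(i) Every mode is a strict contraction in the norm $p(\theta):=|x|+\frac12\|z\|$.

(ii) The step-size is stable for TD learning of every $\pi$. It is stable for Q-learning if $|G(\lambda)|\le\frac12$.

(iii) It is divergent for Q-learning if $G(\lambda)\ge2$.

*Proof.* (i) Put $\vartheta:=(1-\delta)h\varepsilon\delta/4$. The two transfers have combined mean effect $\frac{\delta h}2(z_2-z_1)v$ on $z$, which does not involve $x$. By (9), the mean map of a selection is
$$x'=(1-\vartheta)x+O(\varepsilon\|z\|),\qquad z'=(1-h/4)z-\vartheta x\mathbf 1+O(\delta\|z\|).$$
Hence $p(\theta')\le p(\theta)-(1-2^{-1/2})\vartheta|x|-(h/8-C\delta)\|z\|$, which proves (i).

(ii) Suppose that $|G|\le\frac12$, which includes every selection. Let
$$W:=X^2+\varepsilon\sqrt\delta\,\|z\|^2 .$$
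This function is continuous and homogeneous of degree two. It is positive away from zero, because $X=x$ when $z=0$. Lemma 5 gives $\mathbb E\Delta(X^2)=2x\,\mathbb E\Delta X+O(\varepsilon^2\|\theta\|^2)$, and therefore
$$\varepsilon^{-1}\mathbb E\Delta W\le-\frac{\delta h}4x^2-\frac{\sqrt\delta\,h}5\|z\|^2+C\big(\delta|x|\,\|z\|+\delta^{3/2}x^2+\delta^2\|z\|^2\big).$$
Since $\delta|x|\,\|z\|\le\delta^{5/4}x^2+\delta^{3/4}\|z\|^2$, the right side is negative for small $\delta$ and $\theta\ne0$. Lemma 2(i) applies.

(iii) We apply Lemma 2(ii) with $\mathcal O:=\{|z_1|<x,\ |z_2|<x\}$. This cone is contained in $\mathcal C:=\{x>0,\ y_1\ge0,\ y_2\ge0\}$.

*Invariance of $\mathcal C$.* On $\mathcal C$, put $u:=z/x$ and $t:=\Delta x/x$. Since $z_i\le x$, we have $(z_1+\tau_lz_2)^+\le2x$. Every move therefore satisfies
$$t\ge-C\varepsilon,\qquad |t|\le C\varepsilon(1+\|u\|).\tag{10}$$
Thus $x$ stays positive. The moves $\mathrm R_i$ and $\mathrm T_i$ keep $y$ nonnegative, so $\mathcal C$ is invariant.

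*Control of $u$.* Let primes denote values after one move. Then $u'=z'/(x(1+t))$. By (8) and (10), $\mathbb E\|u'\|^2\le(1-h/6)\|u\|^2+C\delta$. Starting in $\mathcal O$, we obtain
$$\mathbb E\|u_k\|^2\le2(1-h/6)^k+C\delta.\tag{11}$$

*Growth.* Let $\Lambda:=\log x+\varepsilon\Psi(u)$. We use the homogeneity of $\Psi$, the bounds (10), and the inequality $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$. They give
$$\Delta\Lambda=\frac{\Delta X}x+\log(1+t)-t-\frac{\varepsilon t}{1+t}\,\frac{\Psi(z')}x\ \ge\ \frac{\Delta X}x-C\varepsilon^2(1+\|u\|^2).$$
By (7) and $G\ge2$,
$$\mathbb E\Delta\Lambda\ge\varepsilon\delta\Big(\frac h4-C\|u\|-C\delta(1+\|u\|^2)\Big).$$
By (11), $\mathbb E\|u_k\|\le2(1-h/6)^{k/2}+C\sqrt\delta$. Summing over time gives
$$\mathbb E\Lambda(\theta_k)\ge\Lambda(\theta_0)+k\varepsilon\delta\,(h/4-C\sqrt\delta)-C .$$
Now $\mathbb E|\Psi(u_k)|\le C$, $\|\theta_k\|\ge x_k$, and $\|\theta_0\|\le3x_0$. For small $\delta$, it follows that
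$$\mathbb E\log\|\theta_k\|\ge\log\|\theta_0\|+k\varepsilon\delta h/8-C .$$

*Reachability of $\mathcal O$.* Let $\theta\ne0$. If $x>0$, repeated relaxations drive $z$ to zero with $x$ fixed, and so enter $\mathcal O$.

If $x<0$, relax until $z$ is sufficiently small, and then apply $\mathrm T_2$. Now $z$ is close to $h|x|v$, so $z_1+\tau_lz_2>0$ for every $l$. Some $\varpi_l$ is positive, since otherwise $G\le0$. Each application of that move $\mathrm M_l$ increases $x$, and with it $z_1+\tau_lz_2$. The increments of $x$ are thus positive and increasing, and $x$ becomes positive after finitely many applications.

If $x=0$, then $y\neq0$. Apply $\mathrm T_2$ if necessary to make $y_1\ne0$. The move $\mathrm L$ then makes $x\ne0$, and one of the preceding cases applies. ∎

### 4.4 Arbitrary Patterns of Convergence and Divergence

The following theorem combines the preceding results.

**Theorem 1.** Let $\gamma\in(0,1)$, and let $S$ and $U$ be disjoint nonempty compact subsets of $(0,1]$. There is an admissible instance with discount factor $\gamma$, two actions and three features such that:

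(i) for some $c>0$, the bound (3) holds with $K=4$ at every $\alpha\in(0,1]$, and in particular $\rho(\mathcal A_\alpha)<1$;

(ii) every $\alpha\in(0,1]$ is stable for TD learning of every deterministic policy;

(iii) every $\alpha\in S$ is stable for Q-learning;

(iv) every $\alpha\in U$ is divergent for Q-learning.

All four properties hold for every sufficiently close instance.

*Proof.* Let $h_0:=\kappa\min(S\cup U)$ and $\lambda_1:=1-h_0$. The sets $1-\kappa S$ and $1-\kappa U$ are disjoint compact subsets of $(\frac12,\lambda_1]$. Choose $G_0\in\mathcal X$ equal to $0$ on the first and to $3$ on the second. Take $F$ from Lemma 4, and then take $\delta$ small enough for Proposition 2.

On $\mathcal I_0$, properties (iii) and (iv) hold. In addition, at $\alpha=1$, TD learning of every policy is stable and every mode is a strict contraction in $p$. These statements persist on a neighborhood of $\mathcal I_0$, by the openness property and the continuity of $H_\pi$. For small $\zeta>0$, the admissible instance $\mathcal I_\zeta$ lies in the interior of this neighborhood.

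Throughout the neighborhood, Proposition 1(i) gives (ii). If every $I+H_\pi$ has $p$-norm at most $1-c$, then $I+\alpha H_\pi=(1-\alpha)I+\alpha(I+H_\pi)$ has $p$-norm at most $1-c\alpha$. Since $\frac12\|\theta\|\le p(\theta)\le2\|\theta\|$, this proves (i). ∎

**Example 1.** Take zero rewards. With $S=[0.5,1]$ and $U=[10^{-6},0.49]$, Q-learning converges in mean square at every step-size from $0.5$ to $1$. It diverges almost surely, from every $\theta_0\ne0$, at every step-size from $10^{-6}$ to $0.49$. With $S=\{2^{-2j}:1\le j\le N\}$ and $U=\{2^{-2j-1}:1\le j\le N\}$, each successive halving of the step-size reverses the outcome.

The monotonicity of the certificate in [9] therefore has no counterpart for the sampled recursion. Proposition 1(iii) shows that this is a cost of the greater generality of the JSR, since the classical one-step certificate covers all of $(0,1]$.

## 5 Analysis of the Critical Step-Size and Noise Floor

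Theorem 1 leaves room only for a guarantee near $\alpha=0$. This section determines its size in terms of the constants in (3). Let $\sigma:=\|\widehat g_k(\theta^\star)\|_{L^2}$ be the noise level at the fixed point.

### 5.1 Finite-Time Error Bound

The proof in [9] filters the noise through a fixed mode. The next theorem instead uses the faster scalar filter of [3, 4].

**Theorem 2.** Consider an admissible instance that satisfies (3) at a step-size $\alpha\le c^2/(25K^2)$. For all rewards and all $k\ge0$,
$$\|\theta_k-\theta^\star\|_{L^2}\le2K\Big(1-\frac{c\alpha}2\Big)^k\|\theta_0-\theta^\star\|+\frac{10K\sigma\sqrt\alpha}{c}.\tag{12}$$
In particular, $\alpha$ is stable.

*Proof.* Let $E_k$ denote the right side of (12), and put
$$\beta:=1-\frac{c\alpha}2,\qquad q:=\frac{5K\sqrt\alpha}c\le1,\qquad f_k:=\sigma+\frac{E_k}2 .$$
Then $f_j\le\beta^{j-i}f_i$ for $j\le i$. Define $\xi_0:=0$, $\xi_{k+1}:=(1-\alpha)\xi_k+\alpha w_k$, and $\chi_k:=\theta_k-\theta^\star-\xi_k$. Writing $A_k=I+\alpha H_k$ in (2), we obtain
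$$\chi_{k+1}=A_k\chi_k+\alpha(I+H_k)\xi_k,\qquad\|I+H_k\|\le\tfrac32 .\tag{13}$$

We argue by induction. The bound (12) is clear at time zero. Suppose that it holds before time $k$. For $j<k$, we have $\|w_j\|_{L^2}\le\|\widehat g_j(\theta_j)\|_{L^2}\le f_j$. Orthogonality of martingale differences and $\beta\ge1-\alpha/4$ give, for $i\le k$,
$$\|\xi_i\|_{L^2}^2\le\alpha^2\sum_{j<i}(1-\alpha)^{2(i-1-j)}f_j^2\le\frac{\alpha^2f_i^2}{\beta^2-(1-\alpha)^2}\le\frac{16}9\alpha f_i^2 .$$
Iterate (13) and apply (3) pathwise. Since $\sum_{j<k}(1-c\alpha)^{k-1-j}f_j\le2f_k/(c\alpha)$ and $K/c\ge2$,
$$\begin{aligned}
\|\theta_k-\theta^\star\|_{L^2}
&\le K\beta^k\|\theta_0-\theta^\star\|+\frac43\sqrt\alpha\Big(1+\frac{3K}c\Big)f_k\\
&\le K\beta^k\|\theta_0-\theta^\star\|+q\sigma+\frac q2E_k=\frac{1+q}2E_k\le E_k .
\end{aligned}$$
With zero rewards, $\theta^\star=0$ and $\sigma=0$, so $\alpha$ is stable. ∎

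### 5.2 Matching Lower Bounds

We first quantify how much an absolute value gains from symmetric noise. In this subsection, $z$ is a scalar.

**Lemma 6.** Let $0<h\le1$, $s\ge0$, and $\varrho_s(z):=\sqrt{z^2+hs^2}$. For real $z$ and $t$, let
$$J:=\tfrac12\big[\varrho_s((1-h)z+ht)+\varrho_s((1-h)z-ht)\big]-\varrho_s(z).$$
Then $J\ge-h|z|$. If $|t|\ge s$, then $J\ge h\big(\varrho_s(z)/32-2|z|\big)$.

*Proof.* The function $\varrho_s$ is convex and $1$-Lipschitz, which gives the first bound. If $|z|\ge\sqrt h\,s$, then $\varrho_s(z)\le\sqrt2\,|z|$, and the second bound follows from the first.

Suppose that $|z|<\sqrt h\,s$. By convexity, $J$ is nondecreasing in $|t|$, so we may take $t=s$. Both evaluation points lie in $[-2\sqrt h\,s,\,2\sqrt h\,s]$, where $\varrho_s''=hs^2/\varrho_s^3\ge1/(5^{3/2}\sqrt h\,s)$. Since $\varrho_s(z)\le\sqrt{2h}\,s$,
$$J\ge-h|z|+\frac{(hs)^2}{2\cdot5^{3/2}\sqrt h\,s}\ge-h|z|+\frac{h\varrho_s(z)}{10^{3/2}} .$$
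Finally, $10^{3/2}<32$. ∎

The next theorem shows that both orders in Theorem 2 are attained on one instance. We have not optimized the constants.

**Theorem 3.** For each $\gamma\in(0,1)$, there is a constant $C_\gamma$ with the following property. Let $c>0$ and $6\le K\le1/(C_\gamma c)$. There is an admissible instance with discount factor $\gamma$, eight states, two actions and three features that satisfies (3) at every $\alpha\in(0,1]$, and for which:

(i) every $\alpha\in[C_\gamma c^2/K^2,\,1]$ is divergent;

(ii) for some rewards with $\sigma>0$, every $\alpha\le c^2/(25K^2)$ and every $\theta_0$,
$$\limsup_{k\to\infty}\mathbb E\|\theta_k-\theta^\star\|\ge\frac{K\sigma\sqrt\alpha}{C_\gamma\,c}.$$

*Proof.* Set
$$\kappa:=2^{-64}\gamma^2,\qquad h:=\kappa\alpha,\qquad\eta:=3/K,\qquad\nu:=8c/\kappa .$$
Then $\eta\le\frac12$, and $\nu\le\eta/2$ once $C_\gamma\ge6/\kappa$. Write $\theta=(x,y,z)\in\mathbb R^3$. Apply Lemma 3 to the four equally likely moves
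$$\mathrm Z_\pm:\ z\leftarrow z+h(\pm x-z),\qquad
\mathrm Y:\ y\leftarrow y+h(|z|-\eta y),\qquad
\mathrm X:\ x\leftarrow x+h(y-\nu x).$$
We show that $\mathcal I_\zeta$ has all the required properties for small $\zeta>0$.

*The product bound.* On $\mathcal I_0$, the modes are
$$x'=x+\tfrac h4(y-\nu x),\qquad y'=y+\tfrac h4(\pm z-\eta y),\qquad z'=(1-\tfrac h2)z .$$
The norm $p(\theta):=|x|+\frac2\eta(|y|+|z|)$ satisfies $\|\theta\|\le p(\theta)\le K\|\theta\|$, and
$$p(\theta')\le p(\theta)-\tfrac h4\big(\nu|x|+|y|+\tfrac2\eta|z|\big)\le\big(1-\tfrac{h\nu}4\big)p(\theta)=(1-2c\alpha)\,p(\theta).$$
For small $\zeta$, each $H_\pi$ changes by at most $c$ in the operator norm induced by $p$. Thus (3) holds on $\mathcal I_\zeta$ at every $\alpha\in(0,1]$.

*Divergence.* By the openness property, it suffices to work on $\mathcal I_0$. Since $\eta\nu=24c/(\kappa K)$, a large enough $C_\gamma$ ensures that $\sqrt h\ge2^{18}\eta\nu$ on the interval in (i). Put
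$$B:=\min\{1/(2\eta),\,h^{-1/4}\},\qquad\omega:=B\sqrt h .$$
Using $\nu\le\eta$ and $h\le2^{-64}$, we obtain
$$B\ge1,\qquad B\eta\le\tfrac12,\qquad\omega B\le1,\qquad512\,\nu\le\omega\le2^{-16}.\tag{14}$$

The cone $\{x\ge0,\ y\ge0\}$ is invariant. On it, let
$$\varrho:=\sqrt{z^2+hx^2},\qquad W:=x+By+\tfrac B4\varrho ,$$
so that $W$ is comparable to $\|\theta\|$. The move $\mathrm X$ decreases $\varrho$ by at most $h\nu\varrho$. For the moves $\mathrm Z_\pm$, use Lemma 6 with $s=t=x$. This gives
$$\begin{aligned}
\mathbb E\Delta W&\ge\frac h4(y-\nu x)+\frac{hB}4(|z|-\eta y)+\frac B4\Big[\frac h2\Big(\frac\varrho{32}-2|z|\Big)-\frac{h\nu}4\varrho\Big]\\
&\ge\frac h4\Big[\frac y2-\nu x+\frac{B\varrho}{128}\Big]
\ge\frac h4\Big[\frac y2+\frac{\omega x}{512}+\frac{B\varrho}{256}\Big]
\ge2^{-11}h\omega W,
\end{aligned}$$
where we used (14) and $B\varrho\ge\omega x$.

The moves $\mathrm Z_\pm$, $\mathrm Y$ and $\mathrm X$ change $W$ by at most $hBW$, $4hW$ and $2hW$, respectively. Hence $|\Delta W|/W\le4hB\le\frac12$, and
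$$\mathbb E\Delta\log W\ge2^{-11}h\omega-16h^2B^2=h\omega\,(2^{-11}-16\omega)\ge2^{-12}h\omega .$$
This is the growth condition of Lemma 2(ii) on $\mathcal O:=\{x>0,\ y>0\}$.

It remains to reach $\mathcal O$ from any $\theta\ne0$. If $x=z=0$, the move $\mathrm X$ makes $x\ne0$. If $z=0$ and $x\ne0$, the move $\mathrm Z_+$ makes $z\ne0$. Once $z\neq0$, repeating $\mathrm Y$ drives $y$ toward $|z|/\eta>0$. Once $y>0$, repeating $\mathrm X$ drives $x$ toward $y/\nu>0$. This proves (i).

*The noise floor.* Give reward $\pm\sqrt\kappa$ to the transitions from the source state of $\mathrm Z_\pm$, and reward zero to all other transitions. These two moves become $z\leftarrow z+h(\pm(x+1)-z)$. The rewards cancel in $g$, so $\theta^\star=0$ and $0<\sigma\le1$. On all of $\mathbb R^3$, define
$$\widetilde W:=x+\frac1\eta\Big(y+\frac14\varrho_{1/2}(z)\Big),\qquad b:=\frac{\sqrt h}{128\,\eta}.$$
For $\alpha\le c^2/(25K^2)$, we have $\sqrt h\le\eta\nu$, and so $2b\le\nu$.

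First take $\zeta=0$, and apply Lemma 6 with $s=\frac12$ and $t=x+1$. The terms containing $y$ cancel. If $|x|\le\frac12$, the second bound of the lemma and $\varrho_{1/2}\ge\sqrt h/2$ give $\mathbb E\Delta\widetilde W\ge\frac h4(b-\nu|x|)$. If $|x|>\frac12$, the first bound gives $\mathbb E\Delta\widetilde W\ge-\frac h4\nu|x|$, and then $b\le\nu|x|$. In both cases,
$$\mathbb E\Delta\widetilde W\ge\tfrac h4\big(b-2\nu\|\theta\|\big).$$
A sample from a target state moves $\theta$ by at most $\alpha\|\theta\|/2$, and $\widetilde W$ is $(2/\eta)$-Lipschitz. For $\zeta\le\kappa\eta\nu/4$, we therefore have
$$\mathbb E\Delta\widetilde W\ge\tfrac h4\big(b/2-3\nu\|\theta\|\big)$$
on $\mathcal I_\zeta$. By Theorem 2, $\mathbb E\widetilde W(\theta_k)$ is bounded in $k$. Averaging the last inequality over time yields
$$\limsup_{k\to\infty}\mathbb E\|\theta_k\|\ge\frac b{6\nu}=\frac{\kappa^{3/2}}{18432}\cdot\frac{K\sqrt\alpha}c .$$
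Since $\sigma\le1$, this proves (ii). ∎

On the same instance, Proposition 1(ii) shows that TD learning of every deterministic policy is stable for all $\alpha<4c/K^2$. The Bellman maximum thus shrinks the stable range by a factor of order at least $1/c$.

## 6 Conclusion

This paper examined what the JSR certificate guarantees for sampled linear Q-learning. It guarantees stability up to a step-size of order $c^2/K^2$, with a noise floor of order $K\sigma\sqrt\alpha/c$. Both orders are optimal for $6\le K\le1/(C_\gamma c)$. Away from $\alpha=0$, the certificate is compatible with any prescribed pattern of convergence and divergence on compact sets, even when every deterministic policy can be evaluated stably at every step-size.

Our examples use the independent sampling model of [9], and the number of states in Theorem 1 depends on the pattern. We have not determined whether the same patterns occur with two features or with samples from a single trajectory.

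## Appendix A Proofs for the Stability Criteria

*Proof of Lemma 1.* Drive $\theta_k$ and $\Gamma_k(\theta_0)$ by the same samples. The Lipschitz bound on $\widehat g_k$ gives
$$\|\theta_k-\Gamma_k(\theta_0)\|\le2^kR_{\max}.\tag{15}$$

(i) By compactness and homogeneity, $\|\Gamma_N(\theta)\|_{L^2}\le q\|\theta\|$ for some $q<1$. The Markov property and (15) give $\|\theta_{k+N}\|_{L^2}\le q\|\theta_k\|_{L^2}+2^NR_{\max}$. Iterate this, using (4) and (15) for the first $N$ steps.

(ii) Let $2\lambda>0$ be the minimum of $\mathbb E\log\|\Gamma_N(\theta)\|$ on the unit sphere, and let $Y:=\log(\|\theta_N\|/\|\theta_0\|)$. By (4) and (15), there is a constant $C$ such that $|Y|\le N+1$ and $\mathbb EY\ge\lambda$ whenever $\|\theta_0\|>CR_{\max}$. For a small $s>0$, it follows that
$$\mathbb Ee^{-sY}\le1-s\lambda+s^2(N+1)^2=:q<1 .$$
We may assume that $\|\theta_0\|>CR_{\max}$, since otherwise the claim is vacuous. Let $T$ be the first $j$ with $\|\theta_{jN}\|\le CR_{\max}$. Then
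$$q^{-(j\wedge T)}\,\|\theta_{(j\wedge T)N}\|^{-s}$$
is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(T<\infty)\le(CR_{\max}/\|\theta_0\|)^s$. When $R_{\max}=0$, this holds directly by (4).

The supermartingale is almost surely bounded, so $\|\theta_{jN}\|$ grows exponentially on $\{T=\infty\}$. The inequality $\|\theta_{k+1}\|\le2\|\theta_k\|+R_{\max}$ transfers this growth to the intermediate times. ∎

*Proof of Lemma 2.* (i) By compactness, $W$ is comparable to $\|\theta\|^2$, and $\mathbb EW(\Gamma_1(\theta))\le qW(\theta)$ for some $q<1$. Iterating proves stability.

(ii) A finite sample sequence that sends a point into $\mathcal O$ does the same for all nearby points. By compactness of the sphere and homogeneity, there are $n$ and $q>0$ such that $\mathcal O$ is hit within $n$ steps with probability at least $q$ from every nonzero point. The hitting time $T$ therefore satisfies $\mathbb ET\le n/q$. For a unit vector $\theta$, the strong Markov property at $T\wedge N$ and (4) give
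$$\mathbb E\log\|\Gamma_N(\theta)\|\ge\mathbb E\big[-(T\wedge N)\log2+\lambda(N-T\wedge N)\big]-C\ge\lambda N-(\lambda+1)\frac nq-C .$$
This is positive for large $N$, uniformly in $\theta$. ∎
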